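# Short proofs of stability and exponential convergence for a class of two-stage stochastic linear variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives short, self-contained proofs of the four theorems of Jiang, Chen and Chen on two-stage stochastic linear variational inequalities with a bounded box in the first stage and a P-matrix complementarity problem in the second. Their hypotheses include a bound on the inverse principal submatrices, and we add none. We first treat stability in total variation for polynomially bounded data, either on a compact support set or under moment bounds and a uniform bound on those inverses. Both cases follow from one projection inequality and Hölder's inequality. Next we show that a sampled problem can have a solution far from the true ones only if one of finitely many scalar random walks with negative drift is nonnegative. This gives almost sure convergence under an integrability condition, and an exponential rate under exponential moment conditions. No truncation, uniform law of large numbers or uniform large deviation theorem is used.

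**Keywords** two-stage stochastic variational inequality · quantitative stability · total variation · sample average approximation · exponential convergence

## 1 Introduction

The subject of this paper is the problem of finding $(x,y(\cdot))$ such that

$$
\begin{cases}
0\in Ax+\mathbb E_P[B(\xi)y(\xi)]+q_1+\mathcal N_X(x),\\
0\le y(\xi)\perp M(\xi)y(\xi)+N(\xi)x+q_2(\xi)\ge 0\quad\text{for $P$-a.e. }\xi\in\Xi.
\end{cases}\tag{1}
$$

Here $X=[l,u]\subset\mathbb R^n$ is a bounded box with normal cone $\mathcal N_X$, and $y(\xi)\in\mathbb R^m$. The distribution $P$ belongs to the set $\mathcal P(\Xi)$ of probability distributions on a closed support set $\Xi\subseteq\mathbb R^s$. The data $A,q_1$ are fixed, and $B,M,N,q_2$ are Borel functions of $\xi$ of matching sizes.

The dependence of such problems on $P$ has been studied from several sides. Xu [13] proved exponential convergence of the sample average approximation (SAA) for single-stage variational inequalities. Liu, Römisch and Xu [8] studied the quantitative stability of stochastic generalized equations. Chen, Shapiro and Sun [2] analyzed the SAA of two-stage generalized equations, obtaining consistency through the uniform law of large numbers. More recently, Chen, Guo and Lee [1] derived total variation estimates for strongly monotone two-stage complementarity problems, and Le [7] proved qualitative stability under weak convergence for jointly outer semicontinuous integrands.

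For problem (1) itself, with no monotonicity and no continuity of the data in $\xi$, the main results are Theorems 1–4 of Jiang, Chen and Chen [6]. Their proofs use a truncation and tail estimate, a uniform law of large numbers [10], and a uniform large deviation theorem [11]. We know of no later proof of these four theorems.

The theorems are phrased through a residual. Suppose that the second stage has a unique solution $y^*(x,\xi)$, and let $\Pi$ be the Euclidean projection onto $X$, which is the "mid" function of [6]. For a distribution $Q$, put

$$
F(x,\xi)=B(\xi)y^*(x,\xi),\qquad \Phi_Q(x)=Ax+\mathbb E_Q[F(x,\xi)]+q_1,
$$

$$
r_Q(x)=x-\Pi\big(x-\Phi_Q(x)\big),\qquad f_Q(x)=\|r_Q(x)\|^2,\qquad S(Q)=\operatorname*{argmin}_{x\in X}f_Q(x).
$$

Our contribution is a shorter proof of all four theorems under the hypotheses of [6], which are recalled as Assumptions 1–3 below. Theorem $i$ of this paper contains Theorem $i$ of [6]. First, we compare the vectors $r_P$ and $r_Q$ before squaring them. Both stability theorems then reduce to a bound on one integral, and their conclusions become slightly sharper. Next, we observe that convergence of the SAA needs no uniform approximation of $\Phi_P$. It suffices that finitely many violated inequalities remain violated, so both convergence theorems reduce to statements about the signs of scalar sums.

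The individual devices are known.

- The estimates in Lemma 1 are due to Chen and Xiang [3]. We reprove them by the usual argument for piecewise linear maps.
- Growth functions are used as in Römisch [9] and [6]. Bounding the distance between solution sets by the inverse growth function of an unsquared residual also appears in [2].
- The Cauchy–Schwarz case of our Hölder estimate is [1, Lemma 2.2].
- Lemma 3 adapts Wald's covering proof of consistency for maximum likelihood [12]. Pairing such a covering with Chernoff's bound [4] is familiar in statistics, and coverings also underlie the uniform theorems in [10,11].

What we add is the arrangement: a single one-sided covering, applied to the variational inequality itself, replaces both uniform theorems and the estimates needed to pass from them to $S(P)$. Apart from textbook analysis and probability, including Brouwer's theorem and the scalar strong law, we quote only the classical solvability theorem for P-matrices.

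We write $\|\cdot\|$ for the Euclidean or induced norm, $\mathbb B$ for the closed unit ball, $d(x,\mathcal B)$ for the distance to a set, and $d(\mathcal A,\mathcal B)=\sup_{a\in\mathcal A}d(a,\mathcal B)$. Further,

$$
R=\max_{x\in X}\|x\|,\qquad D=\|u-l\|,\qquad w(\xi)=\max\{1,\|\xi\|\},
$$

and $\mathcal P_p(\Xi)$ consists of the distributions with finite $p$th moment.

Section 2 treats stability and section 3 the SAA. Section 4 gives an example in which the stability estimate is attained, and section 5 concludes.

## 2 Quantitative stability

### 2.1 Prerequisites

The total variation metric $\mathbb D_{TV}(P,Q)$ is the supremum of $|\mathbb E_P[g]-\mathbb E_Q[g]|$ over measurable $g$ with $|g|\le1$. By the Hahn decomposition, it is the total mass of the variation measure $|P-Q|$, which satisfies $|P-Q|\le P+Q$. For $p\ge1$, the Fortet–Mourier metric $\zeta_p(P,Q)$ is the same supremum taken over all $g$ with

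$$
|g(\xi)-g(\xi')|\le\max\{w(\xi),w(\xi')\}^{p-1}\|\xi-\xi'\|.\tag{2}
$$

A P-matrix is a square matrix whose principal minors are all positive. For such a matrix $M$ and every $q$, the problem $0\le y\perp My+q\ge0$ has exactly one solution [5, Theorem 3.3.7].

The next two assumptions are Assumptions 1 and 3 of [6], except that we omit a growth bound on $M$, which is not needed.

**Assumption 1** *Each $M(\xi)$, $\xi\in\Xi$, is a P-matrix, and there is a continuous function $\kappa_M:\Xi\to(0,\infty)$ such that every principal submatrix satisfies $\|M_{J\times J}(\xi)^{-1}\|\le1/\kappa_M(\xi)$.*

**Assumption 2** *For some $C>0$ and $\alpha\ge0$, the norms of $B(\xi)$, $N(\xi)$ and $q_2(\xi)$ are at most $Cw(\xi)^\alpha$, almost everywhere for the distributions under consideration.*

**Lemma 1** *Under Assumption 1, $F(x,\cdot)$ is Borel and, for $x,x'\in X$ and $\xi\in\Xi$,*

$$
\|F(x,\xi)\|\le\frac{\|B(\xi)\|\,\|N(\xi)x+q_2(\xi)\|}{\kappa_M(\xi)},\qquad \|F(x,\xi)-F(x',\xi)\|\le c(\xi)\|x-x'\|,
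$$

*where $c(\xi)=\|B(\xi)\|\|N(\xi)\|/\kappa_M(\xi)$.*

*Proof* Fix $\xi$, and let $y(q)$ solve $0\le y\perp My+q\ge0$. For $J\subseteq\{1,\dots,m\}$, let $W_J$ have the $J\times J$ block $-M_{J\times J}^{-1}$ and zeros elsewhere. Then $W_Jq$ vanishes off $J$ and $MW_Jq+q$ vanishes on $J$. Hence $y(q)=W_Jq$ on the closed convex cone

$$
\mathcal C_J=\{q: W_Jq\ge0,\ MW_Jq+q\ge0\}.
$$

These cones cover $\mathbb R^m$, since $q\in\mathcal C_J$ for $J=\{j:y_j(q)>0\}$. Any segment $[q,q']$ therefore splits into finitely many subsegments, each lying in one cone. Summing over them and using $\|W_J\|\le1/\kappa_M$ gives $\|y(q)-y(q')\|\le\|q-q'\|/\kappa_M$. Since $y(0)=0$ and $y^*=y(Nx+q_2)$, both estimates follow.

For fixed $x$, the conditions $Nx+q_2\in\mathcal C_J$ define finitely many Borel sets covering $\Xi$. On each of them $F=BW_J(Nx+q_2)$ is Borel. □

All hypotheses on the distributions will be used through the envelope

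$$
G(\xi)=\max_{x\in X}\|F(x,\xi)\|.
$$

It is finite and Borel, because $F(\cdot,\xi)$ is continuous and the maximum equals the supremum over a countable dense subset of $X$. Under Assumptions 1 and 2, Lemma 1 gives

$$
G(\xi)\le(R+1)C^2\,\frac{w(\xi)^{2\alpha}}{\kappa_M(\xi)}\quad\text{a.e.}\tag{3}
$$

### 2.2 Existence of solutions

**Proposition 1** *Let Assumption 1 hold and $\mathbb E_Q[G]<\infty$. Then $S(Q)$ is nonempty and compact, and for $x\in X$,*

$$
x\in S(Q)\iff r_Q(x)=0\iff\langle\Phi_Q(x),z-x\rangle\ge0\ \text{ for all }z\in X.\tag{4}
$$

*Proof* By dominated convergence, $x\mapsto\Pi(x-\Phi_Q(x))$ is a continuous map of $X$ into itself. It has a fixed point by Brouwer's theorem. Thus $\min_Xf_Q=0$, and $S(Q)$ is the zero set of the continuous map $r_Q$. The second equivalence is the variational characterization of $\Pi$. □

In particular, $S(Q)$ is the set of first stage solutions of (1) under $Q$.

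### 2.3 Quantitative stability

As in [6], the growth function and its nondecreasing inverse are

$$
\psi_P(\tau)=\min\{f_P(x):x\in X,\ d(x,S(P))\ge\tau\},\qquad\psi_P^{-1}(t)=\sup\{\tau\ge0:\psi_P(\tau)\le t\},
$$

with $\min\emptyset=+\infty$.

**Lemma 2** *Let Assumption 1 hold, let $G$ be integrable under $P$ and $Q$, and let $\delta\ge\int_\Xi G\,d|P-Q|$. Then*

$$
\sup_{x\in X}|f_P(x)-f_Q(x)|\le2D\delta,\qquad S(Q)\subseteq S(P)+\psi_P^{-1}\big(\min\{2D\delta,\delta^2\}\big)\mathbb B.\tag{5}
$$

*Proof* Let $x\in X$. Since $\Pi$ is nonexpansive,

$$
\|r_P(x)-r_Q(x)\|\le\Big\|\int_\Xi F(x,\xi)\,(P-Q)(d\xi)\Big\|\le\delta .
$$

Each residual is a difference of two points of $X$, so its norm is at most $D$. Hence $|f_P(x)-f_Q(x)|\le2D\delta$. If $x\in S(Q)$, then $r_Q(x)=0$, and therefore

$$
\psi_P\big(d(x,S(P))\big)\le f_P(x)\le\min\{2D\delta,\delta^2\}.
$$

The inclusion follows from the definition of $\psi_P^{-1}$ and the compactness of $S(P)$. □

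It remains to bound the integral.

**Theorem 1** *Let Assumptions 1 and 2 hold, let $\Xi$ be compact, and let $P,Q\in\mathcal P(\Xi)$. Then (5) holds with*

$$
\delta=\Gamma_1\mathbb D_{TV}(P,Q),\qquad\Gamma_1=(R+1)C^2\max_{\xi\in\Xi}\frac{w(\xi)^{2\alpha}}{\kappa_M(\xi)}.
$$

*In particular, $S(Q)\subseteq S(P)+\psi_P^{-1}(L_1\mathbb D_{TV}(P,Q))\mathbb B$ with $L_1=2D\Gamma_1$.*

*Proof* By (3), $G\le\Gamma_1$ almost everywhere under $P$ and $Q$. Apply Lemma 2. □

**Theorem 2** *Let Assumptions 1 and 2 hold with $\kappa_M\ge\kappa>0$, and put $p=2\alpha+1$. If $P,Q\in\mathcal P_p(\Xi)$ and $\zeta_p(P,Q)\le1$, then (5) holds with*

$$
\delta=\Gamma_2\mathbb D_{TV}(P,Q)^{1/p},\qquad\Gamma_2=\frac{(R+1)C^2}{\kappa}\big(2\mathbb E_P[w^p]+p\big)^{1-1/p}.
$$

*In particular, with the constant $L_2=2D\Gamma_2$, which does not depend on $Q$,*

$$
\sup_{x\in X}|f_P(x)-f_Q(x)|\le L_2\mathbb D_{TV}(P,Q)^{1/p},\qquad S(Q)\subseteq S(P)+\psi_P^{-1}\big(L_2\mathbb D_{TV}(P,Q)^{1/p}\big)\mathbb B.
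$$

*Proof* The function $w$ is 1-Lipschitz, so $w^p/p$ satisfies (2) by the mean value theorem. Thus $\mathbb E_Q[w^p]\le\mathbb E_P[w^p]+p$. Hölder's inequality for the measure $|P-Q|\le P+Q$ gives

$$
\int_\Xi w^{p-1}\,d|P-Q|\le\big(2\mathbb E_P[w^p]+p\big)^{1-1/p}\,\mathbb D_{TV}(P,Q)^{1/p}.
$$

By (3), $G\le(R+1)C^2w^{p-1}/\kappa$ almost everywhere. Apply Lemma 2. □

**Remark 1** The constant in [6, Theorem 1] is at least $8R\sqrt n\,\Gamma_1$, whereas $L_1\le4R\,\Gamma_1$. Theorem 2 of [6] assumes $\mathbb D_{TV}(P,Q)+\zeta_p(P,Q)\le1$, which implies our condition. Both results are therefore recovered in full, and the term $\delta^2$ in (5) improves them for small perturbations.

## 3 Exponential rate of convergence

Let $\xi^1,\xi^2,\dots$ be independent with distribution $P$, and let $P_K$ be the empirical distribution of the first $K$ of them. Since $G$ is finite, Proposition 1 applies to every $P_K$. Both theorems of this section come from the following deterministic lemma, in which $a=\|A\|R+\|q_1\|$.

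**Lemma 3** *Let Assumption 1 hold, $\mathbb E_P[G]<\infty$ and $\epsilon>0$. There are finitely many Borel functions $Z_1,\dots,Z_k$ on $\Xi$, with $|Z_j|\le D(G+a)$ and $\mathbb E_P[Z_j]<0$, such that for every $K$ and every sample,*

$$
d(S(P_K),S(P))\ge\epsilon\quad\Longrightarrow\quad\sum_{i=1}^KZ_j(\xi^i)\ge0\ \text{ for some }j.\tag{6}
$$

*Proof* Let $v$ belong to the compact set $X_\epsilon=\{x\in X:d(x,S(P))\ge\epsilon\}$. By (4), there is $z\in X$ with $\langle\Phi_P(v),z-v\rangle<0$. For $\rho>0$, define

$$
Z(\xi)=\sup\big\{\langle Ax+F(x,\xi)+q_1,\ z-x\rangle:\ x\in X,\ \|x-v\|<\rho\big\}.
$$

The inner product is continuous in $x$, so $Z$ is Borel, and $|Z|\le D(G+a)$. As $\rho\downarrow0$, dominated convergence gives $\mathbb E_P[Z]\to\langle\Phi_P(v),z-v\rangle<0$. Fix $\rho$ with $\mathbb E_P[Z]<0$.

If the open ball of radius $\rho$ about $v$ contains a point $x\in S(P_K)$, then (4) yields

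$$
0\le\langle\Phi_{P_K}(x),z-x\rangle\le\frac1K\sum_{i=1}^KZ(\xi^i).
$$

Finitely many such balls cover $X_\epsilon$ (none if it is empty). Let $Z_1,\dots,Z_k$ be their functions. The left side of (6) says that the compact set $S(P_K)$ meets $X_\epsilon$, so it meets one of the balls. □

The left side of (6) is a measurable event, since it is equivalent to $\min_{X_\epsilon}f_{P_K}=0$.

**Theorem 3** *Let Assumptions 1 and 2 hold and $\mathbb E_P[\|\xi\|^{2\alpha}/\kappa_M(\xi)]<\infty$. Then $d(S(P_K),S(P))\to0$ with probability one.*

*Proof* The function $1/\kappa_M$ is bounded on the compact set $\Xi\cap\mathbb B$, and $w(\xi)=\|\xi\|$ outside it. So (3) gives $\mathbb E_P[G]<\infty$. By the strong law of large numbers, with probability one all $k$ sums in (6) are negative for large $K$, and then $d(S(P_K),S(P))<\epsilon$. Apply this with $\epsilon=1,\frac12,\frac13,\dots$. □

For the rate, Assumption 2 is replaced by Assumption 4 of [6], which reads as follows in our notation.

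**Assumption 3** *Under $P$, the variable $c(\xi)$ and the variables $F_i(x,\xi)-\mathbb E_P[F_i(x,\xi)]$, for $x\in X$ and $i=1,\dots,n$, each have a moment generating function that is finite near zero.*

**Theorem 4** *Let Assumptions 1 and 3 hold. For each $\epsilon>0$ there are $\bar L(\epsilon),\bar\beta(\epsilon)>0$ such that, for all $K\ge1$,*

$$
\mathbb P\{d(S(P_K),S(P))\ge\epsilon\}\le\bar L(\epsilon)\exp(-K\bar\beta(\epsilon)).
$$

*Proof* A variable $Y$ has a finite moment generating function near zero exactly when $\mathbb E_P[e^{t|Y|}]<\infty$ for some $t>0$. This property passes to scalar multiples, to sums (by the Cauchy–Schwarz inequality), and to variables of smaller modulus. Lemma 1 gives

$$
G(\xi)\le\sum_{i=1}^n|F_i(l,\xi)|+Dc(\xi),
$$

so $G$ has the property. Hence Lemma 3 applies, and each $Z_j$ has the property too.

At $t=0$, the function $t\mapsto\mathbb E_P[e^{tZ_j}]$ has value $1$ and derivative $\mathbb E_P[Z_j]<0$. We can thus choose $t>0$ and $\bar\beta>0$ with $\mathbb E_P[e^{tZ_j}]\le e^{-\bar\beta}$ for all $j$. By (6), Markov's inequality and independence,

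$$
\mathbb P\{d(S(P_K),S(P))\ge\epsilon\}\le\sum_{j=1}^k\big(\mathbb E_P[e^{tZ_j}]\big)^K\le ke^{-K\bar\beta}.
$$

Take $\bar L=\max\{k,1\}$. □

**Remark 2** Besides Assumption 1, the proof of Theorem 3 needs only $\mathbb E_P[G]<\infty$, and that of Theorem 4 needs only $\mathbb E_P[e^{tG}]<\infty$ for some $t>0$.

The closedness of the support set is used only in the first sentence of the proof of Theorem 3. It is implicit in the corresponding step of [6], since without it the hypotheses need not make the expectation in (1) finite. For instance, take $P$ uniform on $\Xi=(0,1]$, with $B=1$, $M=\kappa_M=\xi$, $N=0$, $q_2=-1$ and $\alpha=1$.

## 4 An example

The following problem shows that the short argument loses nothing in the exponent of Theorem 2. Let $n=m=s=1$, $X=[-1,1]$, $\Xi=[0,\infty)$, $\alpha>0$ and $p=2\alpha+1$, with

$$
A=M=1,\qquad q_1=N=0,\qquad B(\xi)=q_2(\xi)=-\xi^\alpha .
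$$

Assumptions 1 and 2 hold with $\kappa_M=C=1$, and $F(x,\xi)=-\xi^{2\alpha}$. If $P$ is the point mass at $0$, then $f_P(x)=x^2$, $S(P)=\{0\}$, and $\psi_P^{-1}(t)=\sqrt t$ for $0\le t\le1$.

For $0<\theta\le\frac12$, let $Q$ have mass $\theta/2$ at $\theta^{-1/p}$ and the remaining mass at $0$. Then $\mathbb D_{TV}(P,Q)=\theta$, and (2) gives $\zeta_p(P,Q)\le\frac12$. Moreover $S(Q)=\{\mathbb E_Q[\xi^{2\alpha}]\}$, so

$$
d(S(Q),S(P))=\tfrac12\theta^{1/p}=\int_\Xi G\,d|P-Q|.
$$

With $\delta$ equal to this integral, the radius in (5) is exactly $d(S(Q),S(P))$. As $\theta\downarrow0$, the radius that Theorem 2 obtains from (5) has the correct order $\theta^{1/p}$, while the radius in [6, Theorem 2] has order $\theta^{1/(2p)}$.

## 5 Concluding remarks

Under the hypotheses of [6], we have derived its two stability theorems from Lemma 2 and its two convergence theorems from Lemma 3. The uniform convergence statements in [6, Propositions 7 and 8] turned out to be unnecessary for this purpose and are not reproved here. As in [6], the exponent $\bar\beta(\epsilon)$ is not explicit, and an explicit rate would require further information on the growth of the residual near $S(P)$.

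## References

1. Chen, X., Guo, J., Lee, S.: Discrete approximation of differential two-stage stochastic linear complementarity problems. arXiv:2611.16501 (2026)
2. Chen, X., Shapiro, A., Sun, H.: Convergence analysis of sample average approximation of two-stage stochastic generalized equations. SIAM J. Optim. **29**, 135–161 (2019)
3. Chen, X., Xiang, S.: Newton iterations in implicit time-stepping scheme for differential linear complementarity systems. Math. Program. **138**, 579–606 (2013)
4. Chernoff, H.: A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann. Math. Stat. **23**, 493–507 (1952)
5. Cottle, R.W., Pang, J.S., Stone, R.E.: The Linear Complementarity Problem. SIAM, Philadelphia (2009)
6. Jiang, J., Chen, X., Chen, Z.: Quantitative analysis for a class of two-stage stochastic linear variational inequality problems. Comput. Optim. Appl. (2020). doi:10.1007/s10589-020-00185-z
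7. Le, T.: Graphical stability of set-valued integrals under measure perturbations. arXiv:2607.19035 (2026)
8. Liu, Y., Römisch, W., Xu, H.: Quantitative stability analysis of stochastic generalized equations. SIAM J. Optim. **24**, 467–497 (2014)
9. Römisch, W.: Stability of stochastic programming problems. Handb. Oper. Res. Manag. Sci. **10**, 483–554 (2003)
10. Shapiro, A., Dentcheva, D., Ruszczyński, A.: Lectures on Stochastic Programming: Modeling and Theory. SIAM, Philadelphia (2014)
11. Shapiro, A., Xu, H.: Stochastic mathematical programs with equilibrium constraints, modelling and sample average approximation. Optimization **57**, 395–418 (2008)
12. Wald, A.: Note on the consistency of the maximum likelihood estimate. Ann. Math. Stat. **20**, 595–601 (1949)
13. Xu, H.: Sample average approximation methods for a class of stochastic variational inequality problems. Asia-Pac. J. Oper. Res. **27**, 103–119 (2010)
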